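\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\Diag}{\mathbf{Diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{Assumption}[thm]{Assumption}
\newenvironment{proof}{\paragraph*{Proof:}}{\hfill$\square$\par\medskip}

\begin{document}

\title{A short convergence proof for ADMM on combinatorial graph problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Sun and Dai gave convergence theorems for the alternating direction method of multipliers (ADMM) on a vector form and a matrix form of binary quadratic minimization.
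We prove their theorem for the vector form in full, with the same constants, from one polynomial identity, and show that the binary iterate is eventually constant.
For the matrix form, we obtain convergence of the primal iterates under weaker hypotheses by evaluating one subproblem at the previous iterate.
For factors of width one, this proves their second theorem in full as well.
For general width that theorem is false: we give a two-node example that meets its hypotheses and converges to a point that is not stationary.
\end{abstract}

\section{INTRODUCTION}

Given a symmetric $n\times n$ matrix $C$, consider the problem
\begin{equation}\label{eq:main}
\begin{array}{ll}
\text{minimize} & f(x)=x^TCx\\
\text{subject to} & x\in\mB=\{-1,1\}^n.
\end{array}
\end{equation}
Sun, Sun and Dai \cite{SSD} split \eqref{eq:main} in two ways and apply ADMM, with a growing penalty, to each splitting. Their Theorem 2.4 treats the splitting in vector variables and makes no assumption on the iterates. It is the main subject of this note. Their Theorem 3.2 treats a splitting in matrix variables and assumes bounded multipliers. The proofs below use no outside results.

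\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\ones$ for the all-ones vector. The diagonal of a matrix $Z$ is $\diag(Z)$, and $\Diag(\nu)$ is the diagonal matrix with diagonal $\nu$. The Hessian of $f$ is $H=2C$. A superscript $k$ is an iteration index, except on $\alpha$, where it is a power.

\subsection{MAX-CUT and community detection}
A vector in $\mB$ divides the nodes of a graph into two groups. If $A$ is the adjacency matrix and $C=(A-\Diag(A\ones))/4$, then $-f(x)$ is the weight of the resulting cut, so \eqref{eq:main} is MAX-CUT. Matrices $C=a\ones\ones^T-A$ with $a>0$ favor balanced groups with few edges between them, and serve in \cite{SSD} to detect two communities. We use only the symmetry of $C$.

\subsection{Semidefinite relaxation}
Replacing $xx^T$ by any positive semidefinite $Z$ with unit diagonal gives the relaxation used by Goemans and Williamson \cite{GW}. Burer and Monteiro \cite{BM} parametrize it by $Z=XX^T$ with $X\in\reals^{n\times r}$. The matrix form of \cite{SSD} duplicates the factor, and is run with $r=1$ or $r=\lceil\sqrt{2n}\,\rceil$.

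\subsection{ADMM for nonconvex optimization}
The usual analysis of nonconvex ADMM \cite{HLR,LP} follows the augmented Lagrangian through the three updates of an iteration. Strong convexity gives a decrease in the smooth step. A Lipschitz bound on the multiplier controls the increase in the dual step, and the descent lemma gives a lower bound. This is the plan of \cite{SSD}; see also the sequel \cite{Sun}. Huang et al.\ \cite{Huang} prove the same descent estimate over a finite set with constant penalty, and describe the limit points. Themelis and Patrinos \cite{TP} shorten the constant-penalty theory, and make it tight, with the Douglas--Rachford envelope.

Convergence of the whole sequence needs a further argument. In \cite{SSD} it is inferred from the fact that successive differences tend to zero, which is not enough (see \cite{GC} for the same issue in plug-and-play ADMM). One remedy is the Kurdyka--\L{}ojasiewicz inequality \cite{LP}. Another, available when the reciprocals of the penalties are summable, is to bound each step by a multiple of that reciprocal \cite{CWE,ALPS,Lucas}. Lin, Chen and Ma \cite[Theorem 3]{LCM} showed for robust PCA that such penalties can stop the iterates short of a solution.

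For the vector form, we do not estimate the smooth step and the dual step separately. Once the multiplier is eliminated, their combined effect is an explicit quadratic form in $x^k-x^{k+1}$, given by
\begin{equation}\label{eq:poly}
(1-t)(1+t)^2-(\alpha-t)t^2=1+t-(\alpha+1)t^2.
\end{equation}
The two formulas that lead to \eqref{eq:poly} also give the lower bound and the convergence of the iterates. Constant and growing penalties are handled together. No strong convexity estimate, multiplier bound, descent lemma, subsequence or Kurdyka--\L{}ojasiewicz inequality is needed.

Several ingredients are known. The relation $\mu=-\nabla f(x)$ that eliminates the multiplier is standard \cite{HLR,LP,SSD}. The completed square \eqref{eq:square} is the quadratic case of the model underlying the envelope in \cite{TP}, and Hossain and Fahim \cite[Theorem 1 and Remark 1]{HF} use it to describe the binary step. Finiteness of the feasible set is used along subsequences in \cite{Huang}, and after a Kurdyka--\L{}ojasiewicz argument in \cite{Fuj}. For the matrix form, we adapt the summable-step idea of \cite{CWE,ALPS,Lucas}. Our counterexample is an instance of the stalling described in \cite{LCM}; the work lies in showing that its multipliers stay bounded.

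\section{VECTOR FORM}

The first splitting places the objective and the binary constraint on different variables:
\begin{equation}\label{eq:vec}
\begin{array}{ll}
\underset{x,y\in\reals^n}{\text{minimize}} & f(x)\\
\text{subject to} & x=y,\quad y\in\mB.
\end{array}
\end{equation}
Its augmented Lagrangian is
\[
\mL(x,y;\mu;\rho)=f(x)+\langle\mu,x-y\rangle+\frac{\rho}{2}\|x-y\|^2.
\]
Algorithm \ref{a:vector} is the method of \cite{SSD} without its stopping test. We write $\mL^k=\mL(x^k,y^k;\mu^k;\rho^k)$ for the value at the $k$th computed iterate, $k\ge1$.

\begin{algorithm}[ht]
\caption{ADMM for \eqref{eq:vec}}\label{a:vector}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $C$, $\rho^0>0$, $\alpha>0$, and arbitrary $x^0,\mu^0\in\reals^n$
\For{$k=0,1,\ldots$}
\State Choose $y^{k+1}$ minimizing $\mL(x^k,y;\mu^k;\rho^k)$ over $y\in\mB$
\State Choose $x^{k+1}$ minimizing $\mL(x,y^{k+1};\mu^k;\rho^k)$ over $x\in\reals^n$
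\State $\mu^{k+1}=\mu^k+\rho^k(x^{k+1}-y^{k+1})$, \quad $\rho^{k+1}=\alpha\rho^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The ADMM Subproblems}
The entries of $y^{k+1}$ are the signs of those of $\rho^kx^k+\mu^k$, with ties broken arbitrarily. When $\rho^kI+H\succ0$, the vector $x^{k+1}$ is the unique solution of $Hx+\mu^k+\rho^k(x-y^{k+1})=0$. By the dual update, this equation says that
\begin{equation}\label{eq:mu}
\mu^{k}=-Hx^{k}\qquad(k\ge1).
\end{equation}

\subsection{Convergence Analysis}

\begin{definition}
Let $L_1\ge\|H\|_2$ be a Lipschitz constant of $\nabla f$, and let $L_H$ be the least nonnegative number with $H\succeq-L_HI$.
\end{definition}

\begin{definition}
Write the constraint $y\in\mB$ as $y_i^2=1$ for all $i$. Then $(x,y,\mu)$ is a KKT point of \eqref{eq:vec} if $x=y\in\mB$, $Hx+\mu=0$, and $\mu_i=2\lambda_iy_i$ for some $\lambda\in\reals^n$ and all $i$.
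\end{definition}

\begin{thm}[{cf.\ \cite[Theorem 2.4]{SSD}}]\label{t:vector}
Let $\alpha>0$, and suppose that for all $k$
\begin{equation}\label{eq:hyp}
(\rho^k)^2-L_H\rho^k-(\alpha+1)L_1^2>0,\qquad \rho^k>L_H.
\end{equation}
Then Algorithm \ref{a:vector} has the following properties.
\begin{enumerate}
\item[i.] For all $k\ge1$,
\[
\mL^{k+1}-\mL^k\le-c^k\|x^{k+1}-x^k\|^2,\qquad
c^k=\frac{\rho^k-L_H}{2}-\frac{(\alpha+1)L_1^2}{2\rho^k}>0.
\]
\item[ii.] $\mL^k\ge f(y^k)\ge\min_{\mB}f$ for all $k\ge1$, and $\mL^k$ converges.
\item[iii.] The sequence $(x^k,y^k,\mu^k)$ converges to a KKT point $(x^*,y^*,\mu^*)$ of \eqref{eq:vec}. In particular $x^*=y^*$, and $y^k=y^*$ for all large $k$.
\end{enumerate}
\end{thm}
\begin{proof}
The argument is in Appendix \ref{s:vector}.
\end{proof}

\textit{Remark}: The two further hypotheses in \cite{SSD}, that $\rho^k>L_1$ and that $f$ is bounded below on $\mB$, hold automatically. Part i compares computed iterates, as does the proof in \cite{SSD}, which uses \eqref{eq:mu} at both indices. Our proof also covers $k=0$ if $y^0\in\mB$ and $\mu^0=-Hx^0$. From arbitrary data the initial step need not descend: for $n=1$, $C=0$, $x^0=y^0=1$ and $\mu^0=\rho^0/2$, the value rises from $0$ to $\rho^1/8$.

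\begin{cor}[{cf.\ \cite[Corollary 2.5]{SSD}}]\label{c:vector}
In Theorem \ref{t:vector}, let $\rho^*=\lim\rho^k\in[0,\infty]$. Then $\mu_i^*x_i^*\ge-\rho^*$ for all $i$, and $x^*$ is a stationary point of $f(x)+\langle\mu^*,x\rangle$. If $C\succeq0$ and $\mu^*=0$, then $x^*$ solves \eqref{eq:main}.
\end{cor}
\begin{proof}
The argument is in Appendix \ref{s:vector}.
\end{proof}

\section{PSD MATRIX FORM}

The second splitting has an $n\times n$ variable $Z$ and factors $X,Y\in\reals^{n\times r}$:
\begin{equation}\label{eq:mat}
\begin{array}{ll}
\underset{Z,X,Y}{\text{minimize}} & \tr(CZ)\\
\text{subject to} & \diag(Z)=\ones,\quad Z=XY^T,\quad X=Y.
\end{array}
\end{equation}
Algorithm \ref{a:matrix} enforces the first constraint exactly and treats the other two through
\[
\mL=\tr(CZ)+\langle\Lambda_1,Z-XY^T\rangle+\langle\Lambda_2,X-Y\rangle
+\frac\rho2\|Z-XY^T\|^2+\frac\rho2\|X-Y\|^2.
\]
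In \cite{SSD}, $Z$ is declared symmetric, while the update formulas minimize over all square matrices. We follow the formulas. Our results also hold when symmetry is imposed, with the one exception noted in Proposition \ref{p:counter}.

\begin{algorithm}[ht]
\caption{ADMM for \eqref{eq:mat}}\label{a:matrix}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $C$, penalties $\rho^k>0$, and arbitrary $Z^0,X^0,\Lambda_1^0,\Lambda_2^0$
\For{$k=0,1,\ldots$}
\State Choose $Y^{k+1}$ minimizing
\[
q_k(Y)=\|Z^k-X^kY^T+\Lambda_1^k/\rho^k\|^2+\|X^k-Y+\Lambda_2^k/\rho^k\|^2
\]
\State Choose $(Z^{k+1},X^{k+1})$ minimizing $\mL(Z,X,Y^{k+1};\Lambda_1^k,\Lambda_2^k;\rho^k)$ subject to $\diag(Z)=\ones$
\State $\Lambda_1^{k+1}=\Lambda_1^k+\rho^k(Z^{k+1}-X^{k+1}(Y^{k+1})^T)$, \quad
$\Lambda_2^{k+1}=\Lambda_2^k+\rho^k(X^{k+1}-Y^{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The ADMM Subproblems}
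Both subproblems are strictly convex quadratic programs. The first is solved by
\begin{equation}\label{eq:Yopt}
\bigl(\Lambda_1^k+\rho^k(Z^k-X^k(Y^{k+1})^T)\bigr)^TX^k+\Lambda_2^k+\rho^k(X^k-Y^{k+1})=0.
\end{equation}
Let $\nu^{k+1}$ be the multiplier of the diagonal constraint in the second. After substituting the dual updates, its optimality conditions are
\begin{equation}\label{eq:ZXopt}
\Lambda_1^{k+1}=\Diag(\nu^{k+1})-C,\qquad \Lambda_2^{k+1}=\Lambda_1^{k+1}Y^{k+1},\qquad \diag(Z^{k+1})=\ones.
\end{equation}

\subsection{Convergence Analysis}
A feasible point of \eqref{eq:mat} is \emph{stationary} if some $\Lambda_1,\Lambda_2,\nu$ satisfy the KKT conditions
\begin{equation}\label{eq:KKT}
\Lambda_1=\Diag(\nu)-C,\qquad \Lambda_2=\Lambda_1Y,\qquad \Lambda_1^TX+\Lambda_2=0.
\end{equation}
If $Z$ is constrained to be symmetric, the left side of the first equation in \eqref{eq:ZXopt} and in \eqref{eq:KKT} is replaced by its symmetric part. Since $X=Y$, the last two equations of \eqref{eq:KKT} can be solved for $\Lambda_2$ exactly when $(\Lambda_1+\Lambda_1^T)X=0$. Under either convention, therefore, a feasible point is stationary if and only if
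\begin{equation}\label{eq:stat}
CX=\Diag(\nu)X\quad\text{for some }\nu\in\reals^n.
\end{equation}

\begin{Assumption}\label{as:dual}
The multipliers $\Lambda_1^k$ and $\Lambda_2^k$ remain bounded.
\end{Assumption}

\begin{thm}\label{t:matrix}
Suppose that Assumption \ref{as:dual} holds and $\sum_k1/\rho^k<\infty$. Then the iterates $(Z^k,X^k,Y^k)$ of Algorithm \ref{a:matrix} converge to a feasible point of \eqref{eq:mat}. The limit is stationary if $r=1$. For any $r$, it is stationary if
\begin{equation}\label{eq:res}
\liminf_{k\to\infty}\ \rho^k\bigl(\|Z^{k+1}-Z^k\|+\|X^{k+1}-X^k\|\bigr)=0.
\end{equation}
\end{thm}
\begin{proof}
The argument is in Appendix \ref{s:matrix}.
\end{proof}

Theorem 3.2 of \cite{SSD} also assumes that $\tr(CZ^k)$ is bounded and that $\sum_k\rho^{k+1}/(\rho^k)^2<\infty$. It asserts stationarity for every $r$, without \eqref{eq:res}. This fails already for a single edge, at the width $r=\lceil\sqrt{2n}\,\rceil$.

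\begin{prop}\label{p:counter}
Let $n=r=2$, $\alpha>1$, $\rho^k=\alpha^k\rho^0$, and
\[
C=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Z^0=X^0=I,\qquad \Lambda_1^0=\Lambda_2^0=-C.
\]
For all sufficiently large $\rho^0$, every hypothesis of \cite[Theorem 3.2]{SSD} holds, but the limit of $(Z^k,X^k,Y^k)$ is not stationary. For the updates \eqref{eq:Yopt}--\eqref{eq:ZXopt}, where symmetry is not imposed, the same is true for all initial data in a neighborhood of these.
\end{prop}
\begin{proof}
The argument is in Appendix \ref{s:matrix}.
\end{proof}

\section{CONCLUSION}

The convergence theorem for the vector form follows from the identity \eqref{eq:poly} and the finiteness of $\mB$. In the matrix form, the iterates converge because the penalty grows quickly, and no descent estimate is needed. The same growth can halt them at a nonstationary point. Beyond width one, stationarity therefore requires an additional condition such as \eqref{eq:res}.

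\appendix

\section{Convergence proofs for the vector form}\label{s:vector}

We begin with Theorem \ref{t:vector}.

\begin{proof}
Expanding $f(y)$ about $x$ gives, for all $x$ and $y$,
\begin{equation}\label{eq:square}
\mL(x,y;-Hx;\rho)=f(y)+\tfrac12(x-y)^T(\rho I-H)(x-y).
\end{equation}
Fix $k\ge1$, and put $\rho=\rho^k$, $G=H/\rho$ and $d=x^k-x^{k+1}$. By \eqref{eq:hyp} we have $\rho>L_1$, so $\|G\|_2<1$. By \eqref{eq:mu}, the dual update reads
\begin{equation}\label{eq:gaps}
x^{k+1}-y^{k+1}=Gd,\qquad\text{so that}\qquad x^k-y^{k+1}=(I+G)d.
\end{equation}

i) Replacing $y^k$ by the minimizer $y^{k+1}$ does not increase $\mL^k$. Substituting \eqref{eq:gaps} into \eqref{eq:square} thus gives
\begin{align*}
\mL^k&\ge f(y^{k+1})+\tfrac{\rho}{2}\,d^T(I-G)(I+G)^2d,\\
\mL^{k+1}&=f(y^{k+1})+\tfrac{\rho}{2}\,d^T(\alpha I-G)G^2d.
\end{align*}
Subtracting and using \eqref{eq:poly},
\begin{equation}\label{eq:descent}
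\mL^k-\mL^{k+1}\ge\tfrac{\rho}{2}\,d^T\bigl(I+G-(\alpha+1)G^2\bigr)d\ge c^k\|d\|^2,
\end{equation}
since $G\succeq-(L_H/\rho)I$ and $G^2\preceq(L_1/\rho)^2I$. The constant $c^k$ is positive by \eqref{eq:hyp}.

ii) Since $\rho I-H\succ0$, \eqref{eq:square} gives $\mL^k\ge f(y^k)\ge\min_{\mB}f$. By part i, $\mL^k$ converges.

iii) Let $\alpha\ge1$. Then $c^k\ge c^0>0$, so \eqref{eq:descent} forces $d\to0$ as $k\to\infty$. By \eqref{eq:gaps}, both $x^k-y^k$ and $x^k-y^{k+1}$ tend to zero, and hence so does $y^{k+1}-y^k$. As $\mB$ is finite, $y^k$ is eventually a constant $y^*$, and $x^k\to y^*$. The case $\alpha<1$ is degenerate: $L_1<\rho^k\to0$ forces $H=0$, and then $\mu^k=0$ and $x^k=y^k=y^{k+1}$ for $k\ge2$. In either case \eqref{eq:mu} gives $\mu^k\to\mu^*=-Hy^*$, and $(y^*,y^*,\mu^*)$ is a KKT point with $\lambda_i=\mu_i^*y_i^*/2$.
\end{proof}

Corollary \ref{c:vector} follows by taking limits.

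\begin{proof}
The $y$-update gives $y_i^{k+1}(\rho^kx_i^k+\mu_i^k)\ge0$. If $\rho^*<\infty$, the limit of this inequality is $\rho^*+x_i^*\mu_i^*\ge0$; otherwise the first claim is trivial. The second claim is the equation $Hx^*+\mu^*=0$. If $C\succeq0$ and $\mu^*=0$, then $x^*\in\mB$ minimizes the convex function $f$ over all of $\reals^n$.
\end{proof}

\section{Convergence proofs for the matrix form}\label{s:matrix}

We first prove Theorem \ref{t:matrix}.

\begin{proof}
For $k\ge1$ put $\varepsilon_k=1/\rho^{k-1}+1/\rho^k$, a summable sequence. The dual updates and Assumption \ref{as:dual} give
\begin{equation}\label{eq:feas}
Z^k-X^k(Y^k)^T=O(\varepsilon_k),\qquad X^k-Y^k=O(\varepsilon_k).
\end{equation}
Since $Y^{k+1}$ minimizes $q_k$,
\[
\|X^k-Y^{k+1}+\Lambda_2^k/\rho^k\|^2\le q_k(Y^{k+1})\le q_k(Y^k)=O(\varepsilon_k^2).
\]
With \eqref{eq:feas} this gives $Y^{k+1}-Y^k=O(\varepsilon_k)$, so $Y^k$ converges to some $Y^*$. By \eqref{eq:feas} again, $X^k\to X^*=Y^*$ and $Z^k\to Z^*=X^*(Y^*)^T$. The limit is feasible because $\diag(Z^k)=\ones$.

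If $r=1$, then $X^*\in\mB$, and \eqref{eq:stat} holds with $\nu_i=X_i^*(CX^*)_i$.

Finally, assume \eqref{eq:res}. Take a subsequence along which the expression in \eqref{eq:res} tends to zero and $\Lambda_1^{k+1}$, $\Lambda_2^{k+1}$ converge; then $\nu^{k+1}=\diag(C+\Lambda_1^{k+1})$ converges too. Along it, \eqref{eq:Yopt} and the dual updates give $(\Lambda_1^{k+1})^TX^k+\Lambda_2^{k+1}\to0$. Together with \eqref{eq:ZXopt}, this yields \eqref{eq:KKT} in the limit.
\end{proof}

It remains to prove Proposition \ref{p:counter}. The idea is that near $X=I$, with a large penalty, each iteration returns both multipliers to about $-C$ and moves $X$ by only $O(1/\rho^k)$.

\begin{proof}
\emph{One iteration.} Drop the index $k$, write $+$ for $k+1$, and suppose that $\diag(Z)=\ones$. Put
\[
h=1/\rho,\qquad E=\rho(Z-XX^T),\qquad W=(E,\Lambda_1,\Lambda_2).
\]
Equation \eqref{eq:Yopt} becomes
\begin{equation}\label{eq:s1}
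Y^+=X+hU,\qquad U=\bigl((E+\Lambda_1)^TX+\Lambda_2\bigr)(I+X^TX)^{-1}.
\end{equation}
From \eqref{eq:ZXopt} and the dual updates,
\begin{equation}\label{eq:s2}
\begin{aligned}
\Lambda_1^+&=\Diag(\nu^+)-C, & X^+&=Y^++h(\Lambda_2^+-\Lambda_2),\\
\Lambda_2^+&=\Lambda_1^+Y^+, & E^+&=\alpha\bigl(\Lambda_1^+-\Lambda_1-X^+(\Lambda_2^+-\Lambda_2)^T\bigr).
\end{aligned}
\end{equation}
The matrices $Z=XX^T+hE$ and $Z^+=X^+(Y^+)^T+h(\Lambda_1^+-\Lambda_1)$ have the same diagonal. Subtracting them and dividing by $h$ gives
\begin{equation}\label{eq:s3}
\diag\bigl(\Lambda_1^+(I+Y^+(Y^+)^T)\bigr)=\diag\bigl(E+\Lambda_1+(\Lambda_2-U)(Y^+)^T-XU^T\bigr).
\end{equation}
The $i$th equation determines $\nu_i^+$, whose coefficient is $1+(Y^+(Y^+)^T)_{ii}\ge1$. So \eqref{eq:s1}--\eqref{eq:s3} have the form
\[
W^+=\Phi(W,X,h),\qquad X^+=X+h\Psi(W,X,h),
\]
where $\Phi$ and $\Psi=U+\Lambda_2^+-\Lambda_2$ are defined and continuous for all arguments, including $h=0$.

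\emph{An invariant set.} At $X=I$ and $h=0$ we have $X^+=Y^+=I$ and $2U=(E+\Lambda_1)^T+\Lambda_2$. The right side of \eqref{eq:s3} then vanishes and the left side is $2\nu^+$. Hence
\[
\Phi(W,I,0)=\bigl(\alpha(\Lambda_2^T-\Lambda_1),\,-C,\,-C\bigr).
\]
This map sends the compact set
\[
K=\{W:\ \|E\|\le3\alpha,\ \|\Lambda_1+C\|\le1,\ \|\Lambda_2+C\|\le1\}
\]
into its interior, because $\|\Lambda_2^T-\Lambda_1\|\le2$ on $K$. By continuity and compactness, there are $\delta\in(0,1)$ and $M\ge1$ such that $\Phi\in\operatorname{int}K$ and $\|\Psi\|\le M$ whenever $W\in K$, $\|X-I\|\le\delta$ and $0\le h\le\delta$. Consequently the conditions
\begin{equation}\label{eq:inv}
\diag(Z^k)=\ones,\qquad W^k\in\operatorname{int}K,\qquad \|X^k-I\|+M\sum_{j\ge k}\frac1{\rho^j}<\delta
\end{equation}
pass from $k$ to $k+1$. For the given data they hold at $k=0$ as soon as $\rho^0>M\alpha/((\alpha-1)\delta)$.

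\emph{The limit.} By \eqref{eq:inv} the multipliers are bounded. Theorem \ref{t:matrix} shows that the primal iterates converge, so $\tr(CZ^k)$ is bounded. The series $\sum1/\rho^k$ and $\sum\rho^{k+1}/(\rho^k)^2$ are geometric and converge. Thus all hypotheses of \cite[Theorem 3.2]{SSD} hold. But $\|X^*-I\|\le\delta<1$, so $X^*$ is invertible, and \eqref{eq:stat} would force $C$ to be diagonal. The limit is not stationary.

\emph{Symmetry and nearby data.} The matrices $aI+bC$ are symmetric, have constant diagonal, and are closed under sums, products and inverses. The given initial matrices have this form. By induction so do all the iterates, since \eqref{eq:s3} gives $\nu_1^+=\nu_2^+$ at each step. Every $Z^k$ is therefore symmetric, and imposing symmetry in the subproblem does not change the run. Lastly, for the updates \eqref{eq:Yopt}--\eqref{eq:ZXopt}, the first iterate depends continuously on the initial data and always has $\diag(Z^1)=\ones$. The other two conditions in \eqref{eq:inv} are open. So \eqref{eq:inv} holds at $k=1$ for all nearby data, and the same conclusion follows.
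\end{proof}

\end{document}
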